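\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,algorithm,algpseudocode}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\calH{\mathcal{H}}
\def\calF{\mathcal{F}}
\def\calE{\mathcal{E}}
\def\calA{\mathcal{A}}
\def\calV{\mathcal{V}}
\def\err{\mathrm{err}}
\def\bias{\mathrm{bias}}
\def\Risk{\mathrm{Risk}}
\def\sgn{\mathrm{sgn}}
\def\DIS{\mathrm{DIS}}

\title{The Optimal Cost of Active Learning from Arbitrary Labelers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with access to several labelers must decide, example by example, whom to ask and how often. The labelers may differ in price, may be noisy, biased and correlated, and may be competent on only some inputs. The aim is to find a nearly optimal classifier in a hypothesis class while paying as little as possible.

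This work determines the optimal trade-off for every such collection of labelers. Up to universal constants, the minimax excess error with budget $B$ and VC dimension $d$ is $\calE(B/d)$, where $\calE$ is the value of a convex problem about labeling a single example. If one labeler is a gold standard, this rate can be attained with no knowledge of the others, at an additive cost independent of $d$. For free weak labelers we solve the convex problem in closed form, up to a logarithm. The solution shows that random noise is much cheaper than systematic bias, provided that the learner may ask the gold labeler about the same example more than once.
\end{abstract}

\section{Introduction}

Labels for a classification task can often be bought from several sources: a specialist, a trainee, a crowd, a pretrained model. An active learner may show any unlabeled example to any of these sources, as often as it likes. It wants a classifier that is nearly the best in its hypothesis class, for the least total payment.

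Zhang and Chaudhuri~\cite{ZC15} asked what must be assumed of multiple labelers for learning to be consistent, and when such labelers reduce its cost. For one free weak labeler and one expensive oracle they gave a sufficient condition, namely that a simple \emph{difference classifier} flags nearly all disagreements between the two. They left two settings open: labelers with different regions of expertise, and labels that contain both random noise and bias. Later work has supplied other sufficient conditions. To our knowledge, there has been no way to tell, for general labelers, how much the best possible algorithm can save.

This work answers that question. We describe the labelers by their \emph{profile}, the joint distribution of their behavior and the target label on a random example. We place no restriction on the profile or the prices. For each profile we determine, up to universal constants and at every budget, the smallest excess error that can be guaranteed over all data distributions with that profile and all classes of VC dimension $d$ (Theorem~\ref{thm:main}).

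Our first observation is that this problem reduces to one about a single example. Write the conditional probability of the target label as a sum of terms, each estimated by its own pattern of queries, plus a remainder. Charge each term the square root of its cost times its second moment, and charge the remainder its $L_1$ norm. Every such decomposition yields a learning algorithm. The dual certificate of the best decomposition yields data distributions on which no adaptive algorithm does better, up to a constant. As a consequence we obtain a necessary and sufficient condition for consistency (Corollary~\ref{cor:consistency}). If a gold labeler is available, the profile need not be known (Theorem~\ref{thm:adapt}).

Our second observation is that the rate at which labelers disagree is the wrong measure of a weak labeler. Two equally good noisy labelers disagree often. Repeated queries separate this noise from bias, and a logarithmic expected number of repetitions is enough. This gives a closed form for the optimal rate with free weak labelers (Theorem~\ref{thm:closed}). It also gives an algorithm that is always consistent and whose number of oracle queries has the optimal leading term
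\[
\tilde\Theta\Big(\frac{\nu\,(d\,g+d'\sigma)}{\epsilon^2}\Big)
\]
for excess error $\epsilon$ (Theorem~\ref{thm:noise}). Here $\nu$ is the error of the best classifier, $g\le\nu$ is the mass on which the weak labelers are biased, $\sigma$ is the noise rate of the oracle, and $d'<d$ is the dimension of the model used to combine the weak labelers. The dimension of the target class multiplies only the bias. Without repeated queries this is impossible (Corollary~\ref{cor:case}).

\paragraph{Related Work.} Chen et al.~\cite{Chen22} replace the difference classifier of~\cite{ZC15} by a doubly robust estimator. They assume a known bound on how much the weak labeler's error rate varies, and their savings are governed by the probability that a weak and a strong label differ. Particular models of imperfect labelers are analyzed in~\cite{UBS12,DGS12,YCJ16,ABHM17}. With the oracle alone, Hanneke~\cite{H25} shows that the optimal leading term is $d\nu^2/\epsilon^2$ for every class. Repeated labeling is studied in~\cite{K06,SPI08,CAD22}, and \cite{Ahd25} uses it to separate label noise from model error.

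A second line of work allocates a budget among raters in order to estimate a mean or another low-dimensional parameter~\cite{ZC24,Ang25,Cow26,Bra26}. These papers optimize over specified families of estimators, and \cite{Cow26} also proves minimax optimality given the covariance matrix. Our decompositions contain such control-variate estimators, as well as those of multilevel Monte Carlo~\cite{G08}. We borrow random truncation from~\cite{RG15}.

The closest work in technique is by Lee and Valiant~\cite{LV21}, who estimate the proportion of one of two populations of coins. They reduce fully adaptive algorithms to single-coin ones, and show that a linear estimator is optimal when the populations are known. Lemma~\ref{lem:lower} uses a reduction of the same kind. Our setting has many priced labelers, an arbitrary population, and a class of functions to estimate at once; its optimal estimators are biased. Duality between linear estimators and hard instances goes back to~\cite{E52,DL91}; see~\cite{PW19} for a general treatment.

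\section{Preliminaries}

\paragraph{The Model.} There are $K$ labelers. Labeler $j$ has a finite set of possible answers and a known price $c_j\ge0$. An example is a pair $(x,\omega)$ drawn from an unknown distribution $D$. The learner sees the input $x$ but not the \emph{type}
\[
\omega=(p,q_1,\ldots,q_K).
\]
Here $p$ is the probability that the target label is $1$, and $q_j$ is a distribution over the answers of labeler $j$. Each query to labeler $j$ on this example costs $c_j$ and returns a fresh draw from $q_j$. The \emph{profile} $\Pi$ is the distribution of $\omega$. We call it \emph{balanced} if $\E p=1/2$.

The error of a classifier $h$ with values in $\{0,1\}$ is $\err(h)=\E[p+h(x)(1-2p)]$. The hypothesis class $\calH$ has VC dimension $d\ge2$, its best member is $h^*$, and $\nu=\err(h^*)$. A learner draws examples for free, queries labelers on them in any adaptive order, halts almost surely, and outputs $\hat h\in\calH$.

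A labeler is \emph{gold} if its answer is Bernoulli$(p)$. We write $O$ for a gold labeler when there is one. The setting of~\cite{ZC15} has $O$ and one free labeler $W$. A labeler who never changes an answer has a point mass for $q_j$, so the model also covers persistent labels. Abstentions and confidence scores are just further answers. A known partition of the inputs into regions can be treated as a free labeler that names the region. Hidden types are a convenience: Appendix~\ref{app:remain} shows that our lower bounds persist when $\omega$ is a function of the input.

\paragraph{Background on Weak and Strong Labelers.} The algorithm of~\cite{ZC15} trains a difference classifier to flag as few inputs as possible, subject to missing only an $O(\epsilon)$ mass of disagreements. It then queries $O$ on flagged inputs and $W$ elsewhere. If the flagged part of the disagreement region has mass $\alpha$, its leading term is $\tilde O(d\nu\alpha/\epsilon^2)$. When either labeler is noisy everywhere, almost all of that region must be flagged.

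\paragraph{More Definitions and Notation.} The quantity we study is
\[
\Risk(\calH,\Pi,B)=\inf_{\text{learners}}\ \sup_{D\text{ with profile }\Pi}\ \E[\err(\hat h)-\err(h^*)],
\]
where the learner must have expected cost at most $B>0$ on every such $D$. We write $\mathrm B(h,r)$ for the classifiers in $\calH$ that differ from $h$ on mass at most $r$, and $\DIS(\calV)$ for the inputs on which two members of $\calV$ differ. The letter $c$ denotes a sufficiently large universal constant. The notation $\tilde O$ hides polylogarithmic factors in $1/\epsilon$, $1/\delta$ and $d'$. We take $\epsilon,\delta\le1/2$ and make the usual measurability assumptions.

\section{Algorithm}

The main algorithm labels examples according to a scheme that does not depend on $\calH$, and then solves one weighted classification problem.

\paragraph{Key Idea 1: Labeling Schemes.} A \emph{protocol} $P$ is a finite decision tree that is run on one example. Each internal node queries a labeler or tosses a coin, and each leaf carries a real \emph{score}. Let $\psi$ be the score reached on a random example. Define
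\[
u_P(\omega)=\E[\psi\mid\omega],\qquad V(P)=\E\psi^2,\qquad C(P)=\text{the expected cost of }P.
\]
A \emph{scheme} $S$ is a nonempty finite list of protocols. We set
\[
u_S=\sum_{P\in S}u_P,\qquad \bias(S)=\E|p-u_S|,\qquad \|S\|=\sum_{P\in S}\sqrt{C(P)V(P)} .
\]
These depend on $D$ only through $\Pi$. For a budget of $m>0$ per dimension, let
\begin{equation}\label{eqn:E}
\calE(m)=\inf_S\Big\{\bias(S)+\frac{\|S\|}{\sqrt m}\Big\}.
\end{equation}
For instance, suppose $O$ has price $1$, $W$ has price $c_W$, and their answers differ with probability $g$. One protocol can score $y_W$ and a second $y_O-y_W$. This scheme has no bias, and $\|S\|\le\sqrt{c_W}+\sqrt{(1+c_W)g}$. Dropping the second protocol gives bias at most $g$ and $\|S\|\le\sqrt{c_W}$.

\paragraph{Key Idea 2: Repeating a Query to a Random Depth.} Suppose the weak labelers predict that $p=f$. The correction $y_O-f$ has large variance even when this prediction is exactly right. Algorithm~\ref{alg:probe} instead runs a sequential test of $p=f$, and reports a correction only if the test rejects. The test may be long, so it is allowed to reach step $t$ only with probability $1/t$, and a rejection at step $t$ is weighted by $t$. The output is nearly unbiased for $p-f$, and it is almost always zero when $p=f$.

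\paragraph{Main Algorithm.} Algorithm~\ref{alg:main} divides the budget among the protocols of a scheme and minimizes the resulting estimate of $e(h)=\err(h)-\E p$.

\begin{algorithm}[H]
\caption{Learning with a Labeling Scheme}\label{alg:main}
\begin{algorithmic}[1]
\State Input: scheme $S=(P_1,\ldots,P_l)$, positive bounds $\bar C_i\ge C(P_i)$ and $\bar V_i\ge V(P_i)$, budget $B$.
\State Let $N=\sum_i\sqrt{\bar C_i\bar V_i}$, \ $n_i=(B/N)\sqrt{\bar V_i/\bar C_i}$, \ and $n_0=\lceil B/N^2\rceil$.
\For{$i=1,\ldots,l$}
\State Draw $\lceil n_i\rceil$ examples and keep each with probability $n_i/\lceil n_i\rceil$.
\State Run $P_i$ on each kept example. If the score is $\psi$, give the example weight $-2\psi/n_i$.
\EndFor
\State Draw $n_0$ more examples and give each weight $1/n_0$.
\State \Return a minimizer over $\calH$ of $\hat e(h)=\sum_t w_t\,h(x_t)$, where $w_t$ is the weight of $x_t$.
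\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\textsc{Probe}(f,\lambda)$: Correcting a Prediction on One Example}\label{alg:probe}
\begin{algorithmic}[1]
\State Input: prediction $f\in[0,1]$, tolerance $\eta\in(0,1]$, resolution $\lambda\in[\eta,1]$.
\State Let $s=f(1-f)$, $L=c\ln(2/\eta)$, $b_t=\sqrt{2tsL}+2L$, and $k=\min\{t\ge1:6b_t\le t\lambda\}$.
\State Draw $J\in\{1,\ldots,k\}$ with $\P(J\ge t)=1/t$ for $t\le k$.
\For{$t=1,\ldots,J$}
\State Query $O$ to get $y_t$.
\If{$|\sum_{i\le t}(y_i-f)|\ge2b_t$}
\State Query $O$ for fresh answers $y_1',\ldots,y_t'$. \Return $Z=\sum_{i\le t}(y_i'-f)$ and $Y=1$.
\EndIf
\EndFor
\State \Return $Z=0$ and $Y=0$.
\end{algorithmic}
\end{algorithm}

\paragraph{Choosing the Scheme.} With a gold labeler, the bias of a scheme can be measured by running it repeatedly on the same examples. This involves no classifier, so its cost does not depend on $d$. We test more and more schemes, and stop once further testing would cost more than learning with the best one found. Appendix~\ref{app:together} gives the details.

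\section{Performance Guarantees}

\paragraph{Optimal Cost.} Our main theorem says that~\eqref{eqn:E} is the minimax learning curve.

\begin{theorem}[Characterization]\label{thm:main}
For all labelers and prices, every profile $\Pi$, every $d\ge2$ and every $B>0$,
\[
\frac1{54}\,\calE(B/d)\ \le\ \sup_{\calH\text{ of VC dimension }d}\Risk(\calH,\Pi,B)\ \le\ c\,\calE(B/d).
\]
If $\Pi$ is balanced, the lower bound holds for every class of VC dimension $d$, even for learners that may output classifiers outside the class.
\end{theorem}

\paragraph{Consistency.} Letting the budget grow identifies the labelers from which one can learn at all.

\begin{corollary}[Consistency]\label{cor:consistency}
We have $\lim_{m\to\infty}\calE(m)=\inf_f\E|p-f(q_1,\ldots,q_K)|$, where $f$ ranges over measurable functions. Hence the minimax excess error tends to zero if and only if $p$ is almost surely a function of $(q_1,\ldots,q_K)$.
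\end{corollary}

These two results let the learner know $\Pi$. Without a gold labeler some such knowledge is unavoidable, since nothing else connects the answers to the target. With one, it can be dispensed with. We say that a learner is \emph{$(\epsilon,\delta)$-correct at cost $B$} on $D$ if there is an event of probability at least $1-\delta$ on which $\err(\hat h)\le\nu+\epsilon$, and the total cost times the indicator of this event has expectation at most $B$.

\begin{theorem}[Unknown Labelers]\label{thm:adapt}
Suppose a known labeler is gold. There is a learner, given only $\calH,\epsilon,\delta$ and the prices, with the following guarantee. For every $D$ and every $m$ with $\calE(m)<\epsilon/10$, it is $(\epsilon,\delta)$-correct at cost $c\,d\,m\ln(1/\delta)+B_\Pi$. Here $B_\Pi$ depends only on $\Pi,m,\epsilon,\delta$ and the prices.
\end{theorem}

Thus, for fixed small $\delta$ and $d\to\infty$, a single algorithm has the optimal cost per dimension for every profile, up to constant factors in cost and accuracy.

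\paragraph{Label Complexity.} From now on $O$ has price $1$ and all other labelers are free. Let $z$ be the list of answer distributions of the free labelers. Let $v(p,f)=p(1-f)+f(1-p)$ be the probability that two independent coins with means $p$ and $f$ differ. For $a\ge0$ define
\[
\ell_a(p,f)=\min\Big\{|p-f|,\ \frac{v(p,f)}a\Big\},
\]
with $\ell_0(p,f)=|p-f|$.

\begin{theorem}[Closed Form]\label{thm:closed}
For every profile and every $m>0$, let
\begin{equation}\label{eqn:A}
\calA(m)=\inf_{f,a}\ \E\Big[\frac{a(z)}m+\ell_{a(z)}\big(p,f(z)\big)\Big],
\end{equation}
where $f$ takes values in $[0,1]$ and $a$ in $[0,\infty)$. Then $\calA(m)/26\le\calE(m)\le c\,\calA(m)\ln(2/\calA(m))$. The right side is read as $0$ if $\calA(m)=0$.
\end{theorem}

Our last theorem makes the cost of adaptation explicit and also exploits a small $\nu$. The \emph{report} on an example consists of $x$ and a fixed number of answers from each free labeler. The learner is given a class $\calF$ of $[0,1]$-valued functions of the report, with pseudo-dimension at most $d'$, where $d'\ge1$. For example, a function in $\calF$ may choose a labeler according to the region containing $x$ and recalibrate that labeler's average answer.

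The \emph{noise} is $\sigma=\E\min(p,1-p)$, which is at most $\nu$. Let $\Delta=\DIS(\mathrm B(h^*,50(\nu+\epsilon)))$. We say that the \emph{biased mass} is at most $g$ if some $f\in\calF$ and some event $A$ with $\P(A)\le g$ satisfy
\begin{equation}\label{eqn:g}
\E\big[\,|p-f|\cdot 1(x\in\Delta)\cdot 1(A^c)\,\big]\le\epsilon/c .
\end{equation}
The event $A$ is arbitrary and need not be learnable. The condition always holds with $g=1$.

\begin{theorem}[Noise and Bias]\label{thm:noise}
\begin{enumerate}
\item There is a learner, given only $\calH,\calF,\epsilon,\delta$, that on every $D$ with biased mass at most $g$ is $(\epsilon,\delta)$-correct at cost
\[
\tilde O\Big(\frac{\nu\,(d\min(g,\nu)+d'\sigma)}{\epsilon^2}+\frac{d+d'}\epsilon\Big).
\]
\item Let $d'<d$, $\nu\le1/2$ and $g,\sigma\in[8\epsilon,\nu/2]$. For every $\calH$ of VC dimension $d$ there is an $\calF$ of pseudo-dimension at most $d'$ with the following property. Suppose that whenever the best error, biased mass and noise are at most $\nu,g,\sigma$, a learner reaches excess error $\epsilon$ within $n$ queries to $O$ with probability at least $9/10$. Then $n=\Omega(\nu(dg+d'\sigma)/\epsilon^2)$.
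\end{enumerate}
\end{theorem}

\subsection{Discussion}

In~\eqref{eqn:A}, $f$ is the prediction formed from the weak labelers, and $a$ is the effort spent checking it. The cost-sensitive difference classifier of~\cite{ZC15} is the case in which $f$ is a stored weak label and $a$ is constant on flagged inputs and zero elsewhere. Then $\E a$ is proportional to the flagged mass, and the loss on the remaining inputs is the false negative error. Theorem~\ref{thm:closed} says that this idea becomes optimal for every profile once the prediction and the effort are real-valued and checks may use repeated queries.

When $d'\le d$, the leading term of Theorem~\ref{thm:noise} is at most the single-labeler optimum $d\nu^2/\epsilon^2$ of~\cite{H25}, up to logarithms. It is much smaller whenever $g\ll\nu$ and $d'\ll d$, however noisy the labelers are. It contains no disagreement coefficient. We do not claim that the additive term $(d+d')/\epsilon$ is optimal.

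\paragraph{Case Study: A Noisy Oracle and an Occasionally Biased Labeler.} Let $W$ answer $1$ with probability $z$, where $z$ is $1/4$ or $3/4$ with equal probability. Let $A$ be an independent event of probability $g\le1/2$. Set $p=z$ outside $A$ and $p=1-z$ on $A$. On every example $O$ and $W$ disagree with probability at least $3/8$, so bounds based on the rate of disagreement save at most a constant factor.

\begin{corollary}\label{cor:case}
Let $\epsilon\le g/c$. For every class of VC dimension $d$, the budget needed for minimax excess error $\epsilon$ under this profile is $\tilde\Theta(dg/\epsilon^2)$. For learners that query $O$ at most once per example it is $\Theta(d/\epsilon^2)$.
\end{corollary}

The algorithms of~\cite{ZC15,Chen22,H25} all obtain at most one oracle label per example. For $g=c\epsilon$ they therefore need $\Omega(d/\epsilon^2)$ queries. The learner of Theorem~\ref{thm:noise}, with $\calF$ consisting of one majority-vote estimate of $z$, needs $\tilde O(d/\epsilon+1/\epsilon^2)$.

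\paragraph{Conclusion.} The minimax cost of learning from any collection of labelers is governed by a convex problem about one example. Two questions remain. Theorem~\ref{thm:main} takes the worst case over all distributions with a given profile, and Theorem~\ref{thm:noise} uses $\nu$ but summarizes the profile by two numbers. Is there a characterization for every profile and every $\nu$ together? Also, the search in Theorem~\ref{thm:adapt} is exhaustive, and we give no explicit bound on $B_\Pi$. For which priced labelers can a good scheme be found efficiently?

\appendix

\section{Notation}

Given a prediction $f$, we write $r=p-f$ and $s=f(1-f)$. Since $v(p,f)=p(1-p)+s+r^2$, we have $v\ge s$. We also use $v\ge|r|$ and $p(1-p)\le s+|r|$.

\begin{fact}\label{fact:vc}
For fixed inputs $x_t$, reals $w_t$ and independent uniform signs $\varepsilon_t$,
\[
\E\sup_{h\in\calH}\Big|\sum_t\varepsilon_tw_th(x_t)\Big|\le c\Big(d\sum_tw_t^2\Big)^{1/2}.
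\]
\end{fact}
This is Dudley's entropy bound combined with the VC covering bound for the measure proportional to $w_t^2$~\cite[Corollary 2.2.8 and Theorem 2.6.4]{VW96}.

\begin{fact}\label{fact:triangle}
The function $\ell_a(p,f)$ is jointly continuous, and $\ell_a(p,p')\le\ell_a(p,f)+\ell_a(f,p')$.
\end{fact}
\begin{proof}
For $a\le1$ we have $\ell_a(p,f)=|p-f|$, which gives continuity and settles that case. Let $a>1$. Both $|p-f|$ and $v$ satisfy the triangle inequality. The mixed cases follow from $v(p,p')\le|p-f|+v(f,p')$ and symmetry.
\end{proof}

\section{Proof Outline and Main Lemmas}

Lemma~\ref{lem:upper} shows that a good scheme gives a good learner. Lemma~\ref{lem:dual} shows that if no scheme is good, then some reweighting of the profile moves the mean of $p$ and is expensive to detect. Lemma~\ref{lem:lower} turns this reweighting into a lower bound for learning.

\subsection{Learning with a Scheme}

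\begin{lemma}\label{lem:upper}
Algorithm~\ref{alg:main} has expected cost at most $B$. It satisfies $|\E\hat e(h)-e(h)|\le2\,\bias(S)$ for all $h$, and $\E\sup_h|\hat e(h)-\E\hat e(h)|\le cN\sqrt{d/B}$.
\end{lemma}
\begin{proof}
The expected cost is at most $\sum_in_i\bar C_i=B$. Given $\omega$, scores are independent of $x$. Hence $\E\hat e(h)=\E[h(x)(1-2u_S)]$, while $e(h)=\E[h(x)(1-2p)]$. Give discarded examples weight zero. The pairs $(x_t,w_t)$ are then independent, and
\[
\E\sum_tw_t^2\le\frac1{n_0}+4\sum_i\frac{\bar V_i}{n_i}\le\frac{5N^2}B .
\]
Symmetrization, Fact~\ref{fact:vc} and Jensen's inequality give the last claim.
\end{proof}

\subsection{Duality}

Call a function $\phi$ of the type an \emph{$m$-tilt} if $|\phi|\le1$ and, for every protocol $P$ run on $\omega\sim\Pi$,
\begin{equation}\label{eqn:tilt}
\E\Big[\big(\E[\phi\mid\text{leaf of }P]\big)^2\Big]\le C(P)/m .
\end{equation}
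The protocol with no queries shows that $\E\phi=0$.

\begin{lemma}\label{lem:dual}
There is an $m$-tilt $\phi$ with $\E[\phi\,p]=\calE(m)$.
\end{lemma}
\begin{proof}
For $F\in L_1(\Pi)$ let $\Phi(F)=\inf_S\{\E|F-u_S|+\|S\|/\sqrt m\}$. Schemes can be concatenated and their scores rescaled, so $\Phi$ is a seminorm. Zero scores show that $\Phi(F)\le\E|F|$. By the Hahn--Banach theorem, some linear functional is bounded in absolute value by $\Phi$ and equals $\Phi(p)=\calE(m)$ at $p$. It has norm at most $1$ on $L_1(\Pi)$, so it has the form $F\mapsto\E[\phi F]$ with $|\phi|\le1$.

Take any protocol $P$ and replace its scores by $\psi=\E[\phi\mid\text{leaf}]$. Then
\[
V(P)=\E[\phi\psi]=\E[\phi\,u_P]\le\Phi(u_P)\le\sqrt{C(P)V(P)/m},
\]
which gives~\eqref{eqn:tilt}.
\end{proof}

\subsection{A Lower Bound for Adaptive Learners}

Let $\calH^\pm$ be the class of all classifiers on $\{1,\ldots,d\}\times\{-1,1\}$ with $h(i,-1)=1-h(i,1)$. Its VC dimension is $d$.

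\begin{lemma}\label{lem:lower}
Let $m=B/d$, let $\phi$ be an $m$-tilt, and let $\mu=\E[\phi\,p]\ge0$. Then $\Risk(\calH^\pm,\Pi,B)\ge\mu/54$. If $\Pi$ is balanced, the same bound holds for every class of VC dimension $d$ and arbitrary outputs. For learners that query $O$ at most once per example, \eqref{eqn:tilt} is needed only for protocols that do the same.
\end{lemma}
\begin{proof}
\emph{The distributions.} Let $k=\lfloor d/2\rfloor\ge d/3$, and use the inputs $(i,\xi)$ with $i\le k$ and $\xi=\pm1$. In the balanced case, give these names to $2k$ shattered inputs. For $\theta\in\{-1,0,1\}^k$, let $D_\theta$ draw $(i,\xi)$ uniformly and then draw $\omega$ with density $1+\theta_i\xi\phi/9$ with respect to $\Pi$. Averaging over $\xi$ shows that $D_\theta$ has profile exactly $\Pi$. Also,
\[
\E[p\mid i,\xi]=\E p+\theta_i\xi\mu/9 .
\]
Call $i$ \emph{wrong} if $\theta_i\ne0$ and $\hat h(i,1)\ne1(\theta_i=1)$. In both cases of the lemma, the excess error is a sum of nonnegative contributions over $i$, and a wrong $i$ contributes at least $\mu/(9k)$.

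Stopping the learner after $n$ steps does not raise its cost. It changes the output distribution on these finitely many instances by $o(1)$ as $n\to\infty$. So we may assume that the number of steps is bounded.

\emph{Information about one coordinate.} Fix $i$ and the other coordinates of $\theta$. Let $\P_0,\P_+,\P_-$ be the laws of the full transcript, including inputs and the learner's coins, when $\theta_i=0,1,-1$. Consider an example $t$ with input $(i,\xi_t)$. Let $\mathrm{Lik}_t(\omega)$ be the product of the probabilities of the answers received on it, and let
\[
M_t=\int\phi\,\mathrm{Lik}_t\,d\Pi\Big/\int\mathrm{Lik}_t\,d\Pi .
\]
Types are independent given the inputs, so $d\P_\pm/d\P_0=\prod_t(1\pm\xi_tM_t/9)$, with the product over such examples.

Generate in advance a sequence of answers for every example and labeler. Condition on all inputs, the learner's coins, and the answer sequences of all examples other than $t$. Under $\P_0$ the type of $t$ still has law $\Pi$. The learner's queries to $t$ now form a fixed protocol, and $M_t=\E[\phi\mid\text{leaf}]$ for this protocol. So $M_t$ has conditional mean zero. By~\eqref{eqn:tilt}, its conditional second moment is at most $1/m$ times the conditional expected cost spent on $t$.

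Let $\mathrm{cost}_i$ be the total spent on inputs $(i,\pm1)$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$,
\[
\mathrm{KL}(\P_0\|\P_\pm)\le\frac1{81}\,\E_0\sum_tM_t^2\le\frac{\E_0[\mathrm{cost}_i]}{81m}.
\]
Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\P_+,\P_-)\le\sqrt{2\E_0[\mathrm{cost}_i]/(81m)}$.

\emph{Averaging.} Draw $\theta$ uniformly. Since $\theta_i=0$ with probability $1/3$, the average of $\E_0[\mathrm{cost}_i]$ over $i$ and the other coordinates is at most $3B/k\le9m$. By concavity, the average total variation distance is at most $\sqrt{2/9}<1/2$. Given the other coordinates, $i$ is wrong with probability at least $(1-\mathrm{TV}(\P_+,\P_-))/3$. So the expected fraction of wrong indices is at least $1/6$, and the expected excess error is at least $\mu/54$.
\end{proof}

The fraction of wrong indices lies in $[0,1]$. The proof therefore also shows that, for some $\theta$, the excess error is at least $\mu/108$ with probability at least $1/11$.

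\subsection{Putting It Together}\label{app:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Lemmas~\ref{lem:dual} and~\ref{lem:lower}. The excess error of Algorithm~\ref{alg:main} is at most $2\sup_h|\hat e(h)-e(h)|$. By Lemma~\ref{lem:upper}, its expectation is at most $4\,\bias(S)+2cN\sqrt{d/B}$. Let $N$ decrease to $\|S\|$ and take the infimum over $S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistency}]
The limit equals $\inf_S\bias(S)$. Every $u_S$ is a polynomial in the entries of $q_1,\ldots,q_K$. Conversely, every monomial is the probability of some sequence of answers, so every polynomial is some $u_S$. Polynomials are dense in $L_1$ of any probability measure on a product of simplices. Finally, the functions of $(q_1,\ldots,q_K)$ form a closed subspace of $L_1(\Pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
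Let $\eta=\epsilon/10$. Enumerate the schemes with rational scores and coin probabilities as $S_1,S_2,\ldots$. By continuity, restricting to these does not change~\eqref{eqn:E}.

In stage $t$, for each of $S_1,\ldots,S_t$, compute an upper estimate of the bias and positive upper estimates $\bar C_i,\bar V_i$ for its protocols. We require that, with probability at least $1-\delta/(2t(t+1))$, all these bounds are valid, each bias is overestimated by at most $1/t$, and each $N$ is at most $\|S\|+1/t$. To estimate a bias, draw $n$ examples, repeat the gold query and each protocol $n$ times on each, and average the empirical values of $|p-u_S|$. Scores and costs have known bounds, so Hoeffding's inequality gives a sufficient $n$ independent of $D$ and $\calH$. Let $B_t\ge t$ be an increasing deterministic bound on the total cost of stages $1,\ldots,t$.

Let $\hat m_t$ be the least $N^2/\eta^2$ among the schemes with estimated bias at most $2\eta$, or $\infty$ if there are none. Stop at the first $t$ with $d\hat m_t\le B_{t+1}$. Run $O(\ln(1/\delta))$ independent copies of Algorithm~\ref{alg:main} with the minimizing scheme, each with a budget that is a large constant times $d\hat m_t$. Output a minimizer of the pointwise median of the functions $\hat e$.

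All stages succeed with probability at least $1-\delta/2$. In that case, by Lemma~\ref{lem:upper} and Markov's inequality, each copy has $\sup_h|\hat e-e|\le5\eta$ with probability at least $3/4$. The median has the same property with probability at least $1-\delta/2$, and then the excess error is at most $\epsilon$.

Now let $\calE(m)<\eta$. Such an $m$ exists, since one gold query is a scheme with no bias. Some $S_i$ has bias below $\eta$ and $\|S_i\|<\eta\sqrt m$. If all stages succeed, then $\hat m_t\le4m$ for all $t\ge t_0=\lceil\max\{i,1/\eta,1/(\eta\sqrt m)\}\rceil$, so the search stops. If it stops at $t\le t_0$, the total expected cost is $O(B_{t_0+1}\ln(1/\delta))$, which we take as $B_\Pi$. Otherwise $B_t<d\hat m_{t-1}\le4dm$ and $\hat m_t\le4m$, so the cost is $O(dm\ln(1/\delta))$.
\end{proof}

To compare with the lower bound, suppose a learner is $(\epsilon,1/25)$-correct at cost $B$ on the distributions of Lemma~\ref{lem:lower}. Stopped before its cost exceeds $25B$, it fails with probability at most $2/25<1/11$. Hence $\epsilon\ge\calE(25B/d)/108$.

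\section{The Closed Form for Weak and Strong Labelers}

\subsection{Correcting a Prediction}

\begin{lemma}\label{lem:probe}
For fixed $p$ and $f$, Algorithm~\ref{alg:probe} makes $O(L)$ queries in expectation, and:
\begin{enumerate}
\item $|\E Z-r|\le\min(|r|,\lambda)+\eta$.
\item $\E Z^2\le O(L)\,(s+|r|)\,1(|r|>\lambda/18)+\eta$.
\item $\E Y\le1(|r|>\lambda/18)+\eta$. If $|r|\ge\max(s,\lambda)$, then $\E Y=\Omega(|r|/L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\mu\in(0,1]$ let $\tau(\mu)=\min\{t\ge1:6b_t\le t\mu\}$. Then $\tau(\mu)=O(L(s+\mu)/\mu^2)$ and $k=\tau(\lambda)=O(L/\eta^2)$. Since $k\ge2$ is minimal, $b_k\ge b_{k-1}>(k-1)\lambda/6\ge k\lambda/12$.

Generate $y_1,\ldots,y_k$ in advance and put $\Sigma_t=\sum_{i\le t}(y_i-f)$. Let $T$ be the first $t\le k$ with $|\Sigma_t|\ge2b_t$, or $\infty$ if there is none. Given $T$, we have $Y=1$ with probability $1/T$. The test therefore uses at most $\sum_{t\le k}1/t=O(L)$ queries in expectation, and the fresh answers add at most $1$. Moreover,
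\begin{equation}\label{eqn:moments}
\E Y=\E[1/T],\quad \E Z=r\,\P(T<\infty),\quad \E Z^2=\E\big[(Tr^2+p(1-p))\,1(T<\infty)\big].
\end{equation}
By Bernstein's inequality, outside an event of probability $2ke^{-L}$, every $t\le k$ satisfies
\[
|\Sigma_t-tr|\le\sqrt{2t(s+|r|)L}+L\le t|r|/2+b_t .
\]
For $c$ large, this failure probability is at most $\eta/(k+1)$, so failure contributes at most $\eta$ to each quantity in~\eqref{eqn:moments}.

Suppose there is no failure. If $T<\infty$, then $|r|\ge\frac23b_T/T\ge\frac23b_k/k>\lambda/18$. If $t\le k$ and $t|r|\ge6b_t$, then $|\Sigma_t|\ge2b_t$. Hence $T\le\tau(|r|)$ whenever $T$ is finite, and $T$ is finite whenever $|r|\ge\lambda$. Substituting these facts in~\eqref{eqn:moments} proves all three claims.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:closed}]
Note that $\calA(m)\le1/2$. Fix $\eta\in(\calA(m),1)$ and a pair $(f,a)$ with value below $\eta$. We may assume $a\le m$, since resetting larger values to zero does not increase the integrand.

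Replace $f$ and $a$ by their conditional expectations given $n$ answers from each free labeler. The infinite answer sequences determine $z$, so these conditional expectations converge almost surely to $f$ and $a$. By Fact~\ref{fact:triangle} and bounded convergence, the value is still below $\eta$ for large $n$. Write $\ell=\ell_a(p,f)$.

We use two protocols, both of which first collect these free answers. The first scores $f$ and costs nothing. If $a\ge1$, the second runs $\textsc{Probe}(f,\lambda)$ with probability $a/m$, where $\lambda=\max(s/a,\eta)$, and scores $Zm/a$. In all other cases it scores zero.

Where $a<1$ we have $|r|=\ell$. Where $a\ge1$ we have $\min(|r|,\lambda)\le\ell+\eta$. By Lemma~\ref{lem:probe}, the bias is at most $\E\ell+2\eta\le3\eta$. The second protocol has $C=O(L)\,\E a/m=O(L\eta)$. If $a\ge1$ and $|r|>\lambda/18$, then
\[
(s+|r|)/a\le\min(19|r|,\,2v/a)\le19\ell .
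\]
So $V=m\,\E[1(a\ge1)Z^2/a]=O(mL\eta)$. Hence $\calE(m)=O(L\eta)$. Let $\eta$ decrease to $\calA(m)$.
\end{proof}

\subsection{The Matching Lower Bound}

We need a subadditivity property of Hellinger distance in the spirit of~\cite{J09}. For two distributions write $H^2=\sum(\sqrt Q-\sqrt{Q'})^2$. The minimum in the next lemma is what accounts for the cost of searching for rare biased examples.

\begin{lemma}\label{lem:hellinger}
Consider a finite binary tree of queries to $O$, with expected depth $t(p)$ on a coin of mean $p$. For $p\ne p'$, the two leaf distributions satisfy
\[
H^2\le20\,\frac{(p-p')^2}{v(p,p')}\,\min\{t(p),t(p')\}.
\]
\end{lemma}
\begin{proof}
For one toss the squared distance is
\[
H_1^2\le(p-p')^2\Big(\frac1{p+p'}+\frac1{2-p-p'}\Big)\le\frac{2(p-p')^2}{v(p,p')},
\]
because $(p+p')(2-p-p')\ge v(p,p')$. Let $Q$ and $Q'$ be the probabilities of reaching a node. Splitting a leaf lowers $\sum_{\text{leaves}}\sqrt{QQ'}$ by $\frac12H_1^2\sqrt{QQ'}$. So every tree has $H^2=H_1^2\sum_{\text{internal nodes}}\sqrt{QQ'}$.

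Prune the tree at the first nodes where $Q'\ge4Q$. The remaining internal nodes have $\sqrt{QQ'}\le2Q$, so the pruned tree has squared distance at most $2H_1^2t(p)$. The leaves below a pruned node contribute at most $Q+Q'\le5(\sqrt{Q'}-\sqrt Q)^2$ to the original distance. Thus $H^2\le10H_1^2t(p)$. The same holds with $t(p')$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:closed}]
Given $z$, let $p,p',p''$ be independent with the conditional law of $p$. The function $a\mapsto\E[\ell_a(p,p')\mid z]$ is continuous, bounded and nonincreasing. So there is a unique $a=a(z)\ge0$ at which it equals $a/m$. Call the common value $G(z)$. Take $f(z)$ to be a conditional quantile of $p$ and average over the level of the quantile. This gives $\calA(m)\le2\,\E G$.

Let $w(p,p')=\ell_a(p,p')/|p-p'|\in[0,1]$, with $w=0$ if $p=p'$. Define
\[
\phi(z,p)=\E[\sgn(p-p')\,w(p,p')\mid z,p].
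\]
Then $|\phi|\le1$. By antisymmetry, for every bounded function $u$,
\begin{equation}\label{eqn:antisym}
\E[\phi\,u(p)\mid z]=\tfrac12\,\E\big[\sgn(p-p')\,w\cdot(u(p)-u(p'))\mid z\big].
\end{equation}
In particular, $\E[\phi\,p]=\E G/2$.

Fix a protocol $P$. Condition on $z$, on the answer sequences of the free labelers, and on the coins of $P$. Given $z$, the last two are independent of $p$. What remains of $P$ is a binary tree of queries to $O$. Let $u(p)$, $V(p)$ and $t(p)$ be its mean score, second moment and expected depth. If $a=0$, then $G=0$ and $\phi=0$ almost surely, so assume $a>0$.

By Cauchy--Schwarz, $|u(p)-u(p')|\le H\sqrt{2(V(p)+V(p'))}$. Another application bounds~\eqref{eqn:antisym} by $(\E[w^2H^2]\cdot\E V(p))^{1/2}$. Since $w^2(p-p')^2=\ell_a^2\le\ell_av/a$, Lemma~\ref{lem:hellinger} and Fact~\ref{fact:triangle} give
\begin{align*}
\E[w^2H^2]&\le\frac{20}a\,\E\big[\ell_a(p,p')\min\{t(p),t(p')\}\big]\\
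&\le\frac{20}a\,\E\big[\ell_a(p,p'')\,t(p')+\ell_a(p'',p')\,t(p)\big]
=\frac{40G}a\,\E t(p)=\frac{40}m\,\E t(p).
\end{align*}
Removing the conditioning with Cauchy--Schwarz yields $\E[\phi\,u_P]\le\sqrt{40\,C(P)V(P)/m}$. Hence every scheme satisfies $\E G/2=\E[\phi\,p]\le\bias(S)+\sqrt{40}\,\|S\|/\sqrt m$. It follows that $\calA(m)\le4\sqrt{40}\,\calE(m)\le26\,\calE(m)$.
\end{proof}

\section{Case Study: A Noisy Oracle and an Occasionally Biased Labeler}

\begin{proof}[Proof of Corollary~\ref{cor:case}]
The profile is balanced. Taking $f=z$ and $a=\sqrt{gm}$ gives $\calA(m)\le2\sqrt{g/m}$. For any $f$ and $a$, Fact~\ref{fact:triangle} and $1-g\ge g$ give
\[
\E[\ell_a(p,f)\mid z]\ge g\,\ell_a(z,1-z)=g\min\{1/2,\ 5/(8a)\}.
\]
So $\calA(m)=\Omega(\min\{g,\sqrt{g/m}\})$. Theorems~\ref{thm:main} and~\ref{thm:closed} now give the first claim.

For the second claim, passive learning gives the upper bound. Let
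\[
\phi=\kappa\,\sgn(\tfrac12-z)\,(1(A)-g),\qquad\kappa=\min\{1,\ 1/(2g\sqrt m)\}.
\]
Then $\E[\phi\mid z]=0$ and $\E[\phi\,p\mid z]=\kappa g(1-g)/2$. Put $\bar p=\E[p\mid z]\in[1/4,3/4]$. For one answer $y$ of $O$,
\[
\E\big[(\E[\phi\mid z,y])^2\mid z\big]=\frac{(\E[\phi\,p\mid z])^2}{\bar p(1-\bar p)}\le\frac43\kappa^2g^2\le\frac1m .
\]
Condition on $z$, the free answers and the coins, and apply Jensen's inequality. This shows that~\eqref{eqn:tilt} holds for every protocol with at most one query to $O$. By Lemma~\ref{lem:lower}, the risk is at least $\min\{g,1/(2\sqrt m)\}/216$. So $m=\Omega(1/\epsilon^2)$ is necessary.
\end{proof}

\section{Performance Guarantees under Noise and Bias}

\subsection{The Upper Bound}

Let $\eta$ be a power of two in $[\epsilon/c,2\epsilon/c]$, with $c$ as in~\eqref{eqn:g}, and let $L$ be as in Algorithm~\ref{alg:probe}. We obtain excess error $O(\eta)$ with a constant that does not depend on this $c$, which suffices. Each step below fails with probability at most $\delta/10$. We bound its expected cost assuming that the earlier steps succeeded.

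Reports are free, so we can estimate the mean of any bounded function of the report as accurately as we like. By uniform convergence and the packing bounds of~\cite{Hau95}, we can also find $\eta$-covers $\calH_0\subseteq\calH$ and $\calF_0\subseteq\calF$ in $L_1$, with $\ln|\calH_0|=O(dL)$ and $\ln|\calF_0|=O(d'L)$. Let $\Lambda=\ln(|\calH_0|/\delta)$ and $\Lambda'=\ln(L|\calF_0|/\delta)$. Let $h^\circ$ be the best member of $\calH_0$, so that $\err(h^\circ)\le\nu+\eta$.

\paragraph{Step 1: A Rough Classifier.} Query $O$ once on each of $O(\Lambda/\eta)$ examples. By Chernoff bounds, every $h\in\calH_0$ has empirical error between $\err(h)/2-\eta$ and $2\,\err(h)+\eta$. Let $h_0$ minimize the empirical error, with value $\hat\nu$. Let $\rho$ be the least power of two that is at least $\min(1,2\hat\nu+2\eta)$. Then
\[
\sigma\le\err(h_0)\le\rho,\qquad2\eta\le\rho\le8\nu+16\eta .
\]
Write $R_h=\{x:h(x)\ne h_0(x)\}$. Using free data, find $\calV\subseteq\calH_0$ that contains every $h$ with $\P(R_h)\le2\rho$ and only $h$ with $\P(R_h)\le4\rho$. Then $h^\circ\in\calV$ and $\calV\subseteq\mathrm B(h^*,6\rho)$. So $R=\bigcup_{h\in\calV}R_h$ is contained in $\Delta$.

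\paragraph{Step 2: Choosing a Prediction and a Resolution.} Let $w_0=\eta/\rho$, and let $w$ range over the powers of two in $[w_0,1]$. There are at most $L$ of them. For each $w$, draw $\Theta(wL\Lambda'/\eta)$ examples, and on each one compute $\hat p$ with $|\hat p-p|\le w/4$.

To do so, first take $\tilde O(1/w)$ answers from $O$ and let $\hat q$ be the frequency of the rarer label. Then average $\tilde O((\hat q+w)/w^2)$ fresh answers. Chernoff bounds give $\min(p,1-p)\le2\hat q+w$, and Bernstein's inequality then gives the accuracy on all the examples at once. Since $\E\hat q\le\sigma$, the expected cost of this step is
\begin{equation}\label{eqn:cost2}
\sum_w\tilde O\Big(\frac{wd'}\eta\Big(\frac\sigma{w^2}+\frac1w\Big)\Big)=\tilde O\Big(\frac{d'\rho\,\sigma}{\eta^2}+\frac{d'}\eta\Big).
\end{equation}

Let $Q_f(w)=\P(x\in R,\ |p-f|\ge w)$. Let $\hat Q_f(w)$ be the fraction of the examples drawn for $w$ that have $x\in R$ and $|\hat p-f|\ge3w/4$. By Chernoff bounds, for all $f\in\calF_0$ and all $w$,
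\[
\tfrac12Q_f(w)-\frac\eta{wL}\le\hat Q_f(w)\le2Q_f(w/2)+\frac\eta{wL}.
\]
For a power of two $\lambda\in[32w_0,1]$, accept $(f,\lambda)$ if $\sum_{w\le\lambda}w\,\hat Q_f(w)\le21\eta$. Choose an accepted pair with the largest $\lambda$. It satisfies
\begin{equation}\label{eqn:accepted}
\sum_{w_0\le w\le\lambda}w\,Q_f(w)\le44\eta .
\end{equation}
If no pair is accepted, \emph{fall back} to $f=h_0$ and $\lambda=w_0$.

Let $\bar g=\max(g,\eta)$, and let $\lambda^*$ be the largest power of two that is at most $\eta/\bar g$. By~\eqref{eqn:g}, some member of $\calF_0$ has $\E[|r|\,1(R)\,1(A^c)]\le2\eta$. Pointwise, $\sum_{w\le\lambda^*}w\,1(|r|\ge w/2)\le\min(4|r|,2\lambda^*)$, and the integral of the right side over $R$ is at most $10\eta$. So this member is accepted with $\lambda^*$, provided that $\lambda^*\ge32w_0$. In every case, therefore, $\lambda\ge\max(w_0,\lambda^*/32)$, and
\begin{equation}\label{eqn:lambda}
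\eta/\lambda\le\min(\rho,64\bar g).
\end{equation}

\paragraph{Step 3: The Corrections.} On an example with $x\in R$, let $(Z,Y)$ be the output of $\textsc{Probe}(f,\lambda)$, and let $I=1(|r|\ge\lambda/32)$. In the fallback case, instead let $Z=y_O-h_0(x)$, $Y=|Z|$ and $I=0$. Outside $R$ all three are zero. Let $\E'$ denote expectation given the example and its report. We claim that, for all $h\in\calV$,
\begin{align}
\E\big[1(R_h)\,|\E'Z-r|\big]&=O(\eta),&\E[I+Y]&=O(\eta/\lambda),\label{eqn:c1}\\
\E'Z^2&\le O(L^2)\big((s+\lambda)I+\E'Y\big)+\eta,&\E[1(R)\,s]&=O(\rho+\lambda).\label{eqn:c2}
\end{align}
In the fallback case these hold because $\E'Z=r$ on $R$, $Z^2=Y$, $\E Y\le\rho=\eta/\lambda$ and $s=0$.

Otherwise we use Lemma~\ref{lem:probe} and~\eqref{eqn:accepted}. The first bound follows from $\P(R_h)\le4\rho$ and
\[
\min(|r|,\lambda)\le w_0+\sum_{w_0\le w\le\lambda}w\,1(|r|\ge w).
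\]
The second follows from $\E I=Q_f(\lambda/32)$ and $\E Y\le\E I+\eta$. For the third, $s+|r|\le2(s+\lambda)$ when $|r|<\max(s,\lambda)$, and $s+|r|\le2|r|=O(L)\,\E'Y$ otherwise. For the fourth, $s\le\min(p,1-p)+|r|$ and $\E[1(R)|r|]\le\lambda+Q_f(\lambda)$, and $Q_f(\lambda)=O(\rho)$ by~\eqref{eqn:lambda}.

\paragraph{Step 4: Deciding Where to Query.} We next find a sampling density that controls the variance for all $h\in\calV$ together. The requirement is of the kind used in Active Cover~\cite{Hua15}, and the update is similar to that of~\cite{OLL17}.

Draw $n=\lceil\Lambda/\eta\rceil$ fresh examples and generate their variables $Y_t$, at expected cost $O(L\Lambda/\eta)$. Let $\mu_t$ be the distribution on $\calV$ proportional to $\prod_{i<t}(1+G_i(h))$, where
\[
\pi_t(x)=\sum_h\mu_t(h)\,1(x\in R_h),\qquad G_t(h)=\frac{\lambda\,Y_t\,1(x_t\in R_h)}{\lambda+\pi_t(x_t)}\in[0,1].
\]
In round $t$ the total weight grows by a factor of at most $1+\lambda Y_t$. Hence, by a Chernoff bound and~\eqref{eqn:c1},
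\[
(\ln2)\sum_tG_t(h)\le\ln|\calV|+\lambda\sum_tY_t=O(\Lambda).
\]
Let $\bar G_t(h)$ be the mean of $G_t(h)$ given the earlier rounds. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\bar G_i(h)/2-G_i(h))$ is a supermartingale. Markov's inequality and a union bound give $\sum_t\bar G_t(h)=O(\Lambda)$ for all $h\in\calV$. Let $\pi=\frac1n\sum_t\pi_t$. Then $\E\pi\le4\rho$, and by convexity
\begin{equation}\label{eqn:design}
\E\Big[\frac{Y\,1(R_h)}{\lambda+\pi}\Big]=O(\eta/\lambda)\qquad\text{for all }h\in\calV .
\end{equation}

\paragraph{Step 5: The Final Estimate.} In one \emph{trial}, draw an example. If $x\in R$, then with probability $\beta=(\lambda+s+\pi)/3$ generate $Z$ and set $X=Z/\beta$. Otherwise set $X=0$. By~\eqref{eqn:c2}, a trial makes $O(L(\lambda+\rho))$ queries in expectation. By~\eqref{eqn:c1}, \eqref{eqn:c2} and~\eqref{eqn:design}, for all $h\in\calV$,
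\[
\big|\E[(h-h_0)(X-r)]\big|=O(\eta),\qquad\E[(h-h_0)^2X^2]=\E[1(R_h)Z^2/\beta]=O(L^2\eta/\lambda).
\]
Take the median of $O(\Lambda)$ averages, each over $O(L^2/(\lambda\eta))$ trials. By Chebyshev's inequality, a Chernoff bound and a union bound, this estimates every $\E[(h-h_0)X]$ to within $\eta$. Now
\[
\err(h)-\err(h_0)=\E[(h-h_0)(1-2f)]-2\,\E[(h-h_0)\,r],
\]
and the first term can be estimated for free. Output the minimizer over $\calV$ of the resulting estimate. Its error is at most $\err(h^\circ)+O(\eta)\le\nu+O(\eta)$.

By~\eqref{eqn:lambda}, this step costs
\[
O\Big(\frac{\Lambda L^3(\lambda+\rho)}{\lambda\eta}\Big)=\tilde O\Big(\frac d\eta+\frac{d\rho\min(\rho,\bar g)}{\eta^2}\Big).
\]
Adding~\eqref{eqn:cost2} and the costs of Steps 1 and 4, and using $\rho=O(\nu+\eta)$, proves item 1 of Theorem~\ref{thm:noise}.\qed

\subsection{The Lower Bound}

This is a variant of the constructions in~\cite{K06,BDL09}. Take $k+1\le d$ shattered inputs. One has mass $1-2\nu$, and on it $p=0$ and $W$ answers $0$. The others, $x_1,\ldots,x_k$, each have mass $2\nu/k$. On these, each example carries a uniform bit, which is the persistent answer of $W$. Let $\gamma=2\epsilon/\nu$, $\beta\in[2\gamma,1/4]$ and $\theta\in\{-1,1\}^k$. At $x_i$ define
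\[
f_\theta=\beta+\theta_i\gamma\ \text{ if the bit is }0,\qquad f_\theta=1-\beta+\theta_i\gamma\ \text{ if the bit is }1 .
\]
We use whichever of the following two families gives the larger bound.
\begin{itemize}
\item \emph{Bias.} Let $k=d-1$ and $\beta=g/(2\nu)$. Draw $p\in\{0,1\}$ with mean $f_\theta$, and let $\calF$ contain only the answer of $W$. There is no noise, and the biased mass is at most $g$.
\item \emph{Noise.} Let $k=d'$ and $\beta=\sigma/(2\nu)$. Let $p=f_\theta$, and let $\calF$ consist of the $2^k$ functions $f_\theta$, extended by zero. The noise is $\sigma$, and the biased mass is zero.
\end{itemize}
In both families $\E[p\mid x_i]=1/2+\theta_i\gamma$. So the best error is at most $\nu$, and each wrongly labeled $x_i$ adds $8\epsilon/k$ to the excess error.

Stop the learner after $n$ queries to $O$. When $\theta_i$ is flipped, only queries to $O$ at $x_i$ contribute to the KL divergence between the transcripts, and each contributes at most $\kappa=16\gamma^2/\beta$. By Pinsker's inequality, the total variation distance averaged over $i$ and uniform $\theta$ is at most $\sqrt{\kappa n/(2k)}$. If $n\le k/(2\kappa)$, the expected fraction of wrongly labeled inputs is at least $1/4$. This fraction then exceeds $1/8$, and the excess error exceeds $\epsilon$, with probability at least $1/7$. This is a contradiction, so $n=\Omega(k\beta\nu^2/\epsilon^2)$, which proves item 2.\qed

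\section{Remaining Proofs}\label{app:remain}

We show that, for learners with any finite bound $n$ on their number of steps, the lower bounds do not depend on types being hidden. Append to $x$ a uniform coordinate $t\in[0,1)$ that classifiers ignore. Write the type as a measurable function of $x$ and an independent uniform variable. Replace that variable by $(Mt+U_{\lfloor Mt\rfloor})\bmod1$, where $U_0,\ldots,U_{M-1}$ are fixed shifts.

For every choice of shifts, the type is now a function of the input, and the law of $(x,\omega)$ is unchanged. Choose the shifts independently and uniformly. Examples with distinct values of $\lfloor Mt\rfloor$ then have the original joint law, with $t$ carrying no information about the type. So the transcript changes by at most $n^2/M$ in total variation, and letting $M\to\infty$ transfers the lower bounds.

\end{document}
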